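# Four Runs Witness Timing Unpredictability: A Kalton–Roberts Theorem for Paths in Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

Timing analysis by basis paths assumes that the execution time of a program is a sum of edge weights plus a small path-dependent perturbation. This assumption concerns exponentially many paths at once. We ask whether its failure is always visible in four runs: two pairs of paths that execute the same edges in total but take different total time. We prove that it is, up to a polylogarithmic factor, for every acyclic control-flow graph and every timing function. If all such pairs agree to within $\Delta$, then a single weight vector predicts every path to within $O(\log 2W\cdot\log L\cdot(\log\log L)^2)\,\Delta$, where $W$ is the width of the graph and $L$ is its depth. The standard argument gives $L\Delta$. For platforms with bounded memory, the optimal factor is $\Theta(\log W)$. In general, neither logarithm can be removed. The proof uses a Nash equilibrium to divide the timing defect between the two sides of a vertex, and exponential weights to merge local models.

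## 1. INTRODUCTION

The time a processor spends on a basic block depends on what it executed before. Timing analysis nevertheless relies on models that give each block one delay, because such models can be learned and optimized efficiently. Seshia and Rakhlin [2012] make the approximation explicit. In their model, the length of a path is a sum of edge weights plus a perturbation whose mean is at most $\mu_{\max}$ in absolute value. The guarantees of their GameTime algorithm depend on $\mu_{\max}$, and they interpret the perturbation as a measure of how predictable the platform is.

Consider, for example, their illustration of basis paths. Two consecutive conditionals give four paths whose edge vectors satisfy $x_1+x_2=x_3+x_4$. If the mean times of the two sides differ by $\Delta$, then $\mu_{\max}\ge\Delta/4$, whatever the weights. Four runs can thus refute the model. Can a platform pass *every* such four-run check and still be far from all edge-weight models? Nothing obvious prevents this. Small errors could accumulate along a path, and in a general graph two paths may have few opportunities to exchange segments.

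We show that errors accumulate only polylogarithmically. Let $\mu$ be the smallest uniform error of an edge-weight model, and let $\Delta$ be the largest four-run discrepancy. Our results are as follows.

- *Arbitrary platforms:* On every acyclic graph of width $W$ and depth $L\ge4$,
$$\Delta/4\;\le\;\mu\;\le\;O\big(\log 2W\cdot\log L\cdot(\log\log L)^2\big)\,\Delta .$$
No assumption is made on the timing function (Theorem 4.8).
- *Bounded memory:* If the delay of an edge depends only on that edge and the $q$ edges before it, then $\mu\le(4q+1)\log(2W)\,\Delta$, regardless of depth (Theorem 4.3).
- *Lower bounds:* The ratio $\mu/\Delta$ can be $\Omega(\log W)$ with $q=1$, so the second bound has the optimal order for fixed $q$. With unbounded memory, the ratio can be $\Omega(\log L)$ even when $W=1$ (Section 5).

For programs with at most $b$ basis paths, the worst ratio therefore lies between $\Omega(\log b)$ and $(\log b)^{2+o(1)}$. We do not determine the exponent within this range.

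Section 2 reviews related work, and Section 3 gives the formulation. The upper bounds and their consequences are in Section 4, and the lower bounds are in Section 5. Section 6 concludes.

## 2. BACKGROUND AND RELATED WORK

### 2.1 Edge-Weight Models of Paths

Seshia and Rakhlin [2012] treat the perturbation bound as a parameter. Bundala and Seshia [2015] improve prediction accuracy by measuring additional paths and fitting weights by linear programming. Our question concerns the parameter itself.

The exact case is known from the linearization of nonlinear shortest-path problems. Çela et al. [2023] show that a path cost on an acyclic graph is a sum of edge weights exactly when exchanging the tails of two paths at a common vertex never changes their total cost. Lemma 4.1 is a quantitative form of this fact and gives $\mu\le L\Delta$. We know of no better earlier bound for general acyclic graphs.

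### 2.2 Approximate Additivity

On a sequence of two-way conditionals, a timing function is a set function. Kalton and Roberts [1983] proved that nearly additive set functions are within an absolute constant of additive ones. Chierichetti et al. [2015] studied the problem algorithmically. Feige et al. [2017] obtained a constant that gives $\mu\le12.65\,\Delta$ on these graphs; see Ho and Kania [2026] for recent progress on the original constant.

These arguments recombine arbitrary subsets of a ground set, whereas subsets of a path cannot in general be recombined into paths. Direct sum testing [Dinur and Golubev 2019; Westover et al. 2024] uses related identities on product domains, but measures the fraction of incorrect values and not the largest error.

### 2.3 Learning Theory and Other Tools

We use exponential weights [Cesa-Bianchi and Lugosi 2006] together with the known idea of coupling successive distributions so that the chosen expert rarely changes [Blum and Burch 2000; Kalai and Vempala 2005]. Our setting adds a constraint. The distribution must depend only on the current vertex, since otherwise it would not define edge weights.

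The logarithmic potential in Section 4.2 is in the spirit of Fakcharoenphol et al. [2004]. Our lower bounds adapt two classical nearly additive functions: the entropy function of Ribe [1979] and the pattern counts of Brooks [1981].

## 3. THEORETICAL FORMULATION AND OVERVIEW

### 3.1 Theoretical Formulation

A *flow graph* $G$ is a finite directed acyclic graph with source $s$ and sink $t$ in which every vertex lies on an $s$–$t$ path. Parallel edges are allowed, as is the trivial case $s=t$. We identify a path $x$ with its edge vector, write $|x|$ for its number of edges, and denote concatenation by juxtaposition. Logarithms written $\log$ are binary.

Write $u\le v$ if $v$ is reachable from $u$, and let $G[u,v]$ be the union of the $u$–$v$ paths. The *width* $W$ is the largest number of pairwise incomparable vertices. The *depth* $L$ is the largest $|x|$. The number $b$ of basis paths is the dimension of the span of the $s$–$t$ paths, which is $|E|-|V|+2$ when $s\ne t$.

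A *timing function* is any real function $f$ on the $s$–$t$ paths. A *quadruple* consists of four such paths with $x_1+x_2=x_3+x_4$. Its *discrepancy* is $f(x_1)+f(x_2)-f(x_3)-f(x_4)$.

**DEFINITION 3.1.** *The defect $\Delta(f)$ is the largest discrepancy of a quadruple. The perturbation of $f$ is*
$$\mu(f)=\min_{c\in\mathbb R,\;w\in\mathbb R^E}\ \max_x|f(x)-c-w\cdot x| .$$

Exchanging the two sides of a quadruple negates its discrepancy, so $\Delta(f)$ also bounds absolute values. Clearly $\Delta(f)\le4\mu(f)$. When $s\ne t$, the constant $c$ can be absorbed into the edges leaving $s$.

Suppose $f\ge0$ is the mean execution time on a platform that does not change between rounds. Then the least $\mu_{\max}$ achievable with a fixed non-negative weight vector lies between $\mu(f)$ and $2\mu(f)$. To see the upper bound, raise all predictions by $\mu(f)$, making them non-negative, and reweight the edges by shortest distances from $s$.

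The simplest quadruples come from a *crossing* at a vertex $u$. This consists of two $s$–$u$ paths $\alpha,\alpha'$ and two $u$–$t$ paths $\beta,\beta'$, and has discrepancy
$$[\alpha,\alpha';\beta,\beta']=f(\alpha\beta)+f(\alpha'\beta')-f(\alpha\beta')-f(\alpha'\beta).$$

**EXAMPLE 3.2.** Single crossings are not enough for our purpose. On $k$ consecutive conditionals with outcomes $a_i=\pm1$, let $f=\sum_{i<k}a_ia_{i+1}$. Every crossing has discrepancy at most $4$. Yet the two constant strings and the two alternating strings form a quadruple with discrepancy $4(k-1)$, so $\mu(f)\ge k-1$.

### 3.2 Simplified Model with Bounded Memory

We say that $f$ has *memory* $q\ge1$ if, for some function $g$ on subpaths,
$$f(e_1\cdots e_k)=\sum_{i=1}^k g(e_{\max(1,i-q)}\cdots e_i).$$
This describes an idealized pipeline. The discrepancy of a crossing then depends only on the last $q$ edges of $\alpha,\alpha'$ and the first $q$ edges of $\beta,\beta'$. The general model places no restriction on $f$, and so includes caches and branch predictors.

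### 3.3 Overview of Our Approach

With bounded memory, crossings in successive regions can be performed by one pair of paths. Their discrepancies therefore share a budget of $\Delta(f)$. We charge the prediction error to this budget through a potential function.

In general the contribution of a region depends on the rest of the path, and there is no evident budget. We create one by choosing the rest of the path from a Nash equilibrium. This yields a cut of the graph whose two sides are covered by overlapping subproblems, each with half the defect. We treat the solutions of these subproblems as experts and merge them with few switches. Finally, we apply the resulting theorem to an auxiliary graph to make the switches cheaper.

## 4. CONSTRUCTIONS AND THEORETICAL RESULTS

### 4.1 Weights from Default Paths

**LEMMA 4.1.** *For each vertex $v$, fix an $s$–$v$ path $P_v$ and a $v$–$t$ path $Q_v$. For $e=(u,v)$, put $w(e)=f(P_ueQ_v)-f(P_vQ_v)$. Let $x=e_1\cdots e_k$ be an $s$–$t$ path with vertices $v_0,\dots,v_k$ and prefixes $x_{\le i}$. Then*
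$$f(x)-f(P_t)-w\cdot x=\sum_{i=1}^k\,[\,x_{\le i-1},P_{v_{i-1}};\,e_iQ_{v_i},Q_{v_{i-1}}].\tag{1}$$
*In particular, the left side is at most $|x|\,\Delta(f)$ in absolute value.*

PROOF. Let $a_i=f(x_{\le i}Q_{v_i})-f(P_{v_i}Q_{v_i})$. The $i$th summand equals $a_i-a_{i-1}-w(e_i)$. Also $a_0=0$ and $a_k=f(x)-f(P_t)$. □

### 4.2 Analysis under the Simplified Model

In this subsection $f$ has memory $q$, and $\Delta=\Delta(f)$. For an $s$–$u$ path $\alpha$, let $\operatorname{start}(\alpha)$ be its vertex $q$ edges before $u$, or $s$ if $\alpha$ is shorter. For a $u$–$t$ path $\beta$, let $\operatorname{end}(\beta)$ be its vertex $q$ edges after $u$, or $t$ if $\beta$ is shorter. A crossing *fits* in $[y,z]$ if
$$y\le\operatorname{start}(\alpha),\operatorname{start}(\alpha')\qquad\text{and}\qquad\operatorname{end}(\beta),\operatorname{end}(\beta')\le z .$$

**LEMMA 4.2.** *There is a non-decreasing function $p:V\to[0,\Delta]$ such that every crossing that fits in $[y,z]$ has absolute discrepancy at most $p(z)-p(y)$.*

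PROOF. Consider crossings at $u_1,\dots,u_r$ that fit in $[y_1,z_1],\dots,[y_r,z_r]$, where $z_i\le y_{i+1}$. By exchanging $\beta_i$ and $\beta_i'$ if necessary, make each discrepancy non-negative.

Choose $s$–$t$ paths $X,X'$ through all the $y_i$ and $z_i$ such that, within $q$ edges of $u_i$, the path $X$ follows $\alpha_i\beta_i$ and $X'$ follows $\alpha_i'\beta_i'$. Exchange their tails at $u_1,\dots,u_r$ in turn. Earlier exchanges do not alter the unordered pair of $y_i$–$z_i$ segments. Hence the $i$th exchange lowers the total time of the two paths by exactly the $i$th discrepancy. The initial and final pairs form a quadruple, so the discrepancies sum to at most $\Delta$.

Let $p(v)$ be the supremum of such sums over sequences with $z_r\le v$, including the empty sequence. This is non-decreasing, and appending one more crossing gives the stated inequality. □

**THEOREM 4.3.** *If $f$ has memory $q$, then $\mu(f)\le(4q+1)\log(2W)\,\Delta(f)$.*

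PROOF. By Dilworth's theorem [1950], the vertices can be partitioned into $W$ chains of the order $\le$. Let $N(v,\theta)$ be the number of these chains that contain a vertex $z\ge v$ with $p(z)\le\theta$. Put $\psi(v,\theta)=\log(2N(v,\theta))$ if $N(v,\theta)\ge1$, and $\psi(v,\theta)=0$ otherwise. Define
$$\Psi(v)=\int_0^\Delta\psi(v,\theta)\,d\theta .$$
Both $\psi$ and $\Psi$ are non-increasing along edges, and $0\le\Psi\le\Delta\log(2W)$.

Let $v,v'\ge u$, and let $z\ge v,v'$ be chosen to minimize $p(z)$. We claim that
$$p(z)-p(u)\le\big(\Psi(u)-\Psi(v)\big)+\big(\Psi(u)-\Psi(v')\big).\tag{2}$$
Fix $\theta\in[p(u),p(z))$. No chain is counted in both $N(v,\theta)$ and $N(v',\theta)$, since the later of the two witnesses would contradict the choice of $z$. Thus $N(v,\theta)+N(v',\theta)\le N(u,\theta)$, and $N(u,\theta)\ge1$. So $\psi$ drops by at least $1$ from $u$ to one of $v,v'$. Integrating proves (2).

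Choose $Q_u$ to maximize $\Psi(\operatorname{end}(Q_u))$. Fix $x$ as in Lemma 4.1, and set $v_j=t$ for $j>k$. The suffixes of $x$ are candidates in these choices, so
$$\Psi(\operatorname{end}(Q_{v_{i-1}}))\ge\Psi(v_{i-1+q}),\qquad \Psi(\operatorname{end}(e_iQ_{v_i}))\ge\Psi(\operatorname{end}(Q_{v_i}))\ge\Psi(v_{i+q}).$$
By (2), the two end vertices of the $i$th crossing in (1) can both reach a vertex $z_i$ with
$$p(z_i)-p(v_{i-1})\le2\Psi(v_{i-1})-\Psi(v_{i-1+q})-\Psi(v_{i+q}).$$
When we sum over $i$, the drop of $\Psi$ on each edge of $x$ is counted at most $2q+1$ times. The sum is thus at most $(2q+1)\Delta\log(2W)$.

Choose $P_u$ by the same rule in the reversed graph, with $\Delta-p$ in place of $p$. For each of the two prefixes $x_{\le i-1}$ and $P_{v_{i-1}}$, the reversed potential drops by no more than it does over the preceding $q$ edges of $x$. We obtain vertices $y_i$ that reach both start vertices, with
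$$\sum_i\big(p(v_{i-1})-p(y_i)\big)\le2q\,\Delta\log(2W).$$
The $i$th crossing fits in $[y_i,z_i]$. Lemmas 4.1 and 4.2 now give the bound. □

### 4.3 Analysis under the General Model

From now on $f$ is arbitrary.

*Dividing the defect.* If we froze one side of a vertex at an arbitrary path, the other side could inherit the whole defect. Freezing both sides at an equilibrium prevents this duplication.

**LEMMA 4.4.** *For every vertex $v$ there are timing functions $f_v^-$ on $G[s,v]$ and $f_v^+$ on $G[v,t]$ such that*
$$\Delta(f_v^-)+\Delta(f_v^+)\le\Delta(f)\qquad\text{and}\qquad|f(\alpha\beta)-f_v^-(\alpha)-f_v^+(\beta)|\le\Delta(f)$$
*for all $s$–$v$ paths $\alpha$ and $v$–$t$ paths $\beta$.*

PROOF. Extend $(\alpha,\beta)\mapsto f(\alpha\beta)$ to a bilinear form $F$ on signed measures. Consider the following finite game. The first player picks a quadruple $(\alpha_1,\dots,\alpha_4)$ of $G[s,v]$, and the second picks a quadruple $(\beta_1,\dots,\beta_4)$ of $G[v,t]$. Let $\xi$ and $\xi'$ be the averages of the point masses at $\alpha_1,\alpha_2$ and at $\alpha_3,\alpha_4$, respectively. Define $\zeta,\zeta'$ likewise from the $\beta_i$. The two payoffs are
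$$F(\xi-\xi',\zeta+\zeta')\qquad\text{and}\qquad F(\xi+\xi',\zeta-\zeta').$$
Their sum is $2F(\xi,\zeta)-2F(\xi',\zeta')$. This is the average of the discrepancies of the quadruples
$$(\alpha_1\beta_1,\alpha_2\beta_2,\alpha_3\beta_3,\alpha_4\beta_4)\qquad\text{and}\qquad(\alpha_1\beta_2,\alpha_2\beta_1,\alpha_3\beta_4,\alpha_4\beta_3),$$
so it is at most $\Delta(f)$.

Every finite game has a mixed equilibrium [Nash 1951]. Fix one, and let $\bar\xi$ and $\bar\zeta$ be the expectations of $(\xi+\xi')/2$ and $(\zeta+\zeta')/2$. Put
$$f_v^-(\alpha)=F(\alpha,\bar\zeta),\qquad f_v^+(\beta)=F(\bar\xi,\beta)-F(\bar\xi,\bar\zeta).$$
Against the opponent's equilibrium strategy, the first player's payoff for a quadruple is its discrepancy under $f_v^-$. The first player's equilibrium payoff is therefore $\Delta(f_v^-)$, and similarly the second player's is $\Delta(f_v^+)$. This proves the first inequality.

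The expression in the second inequality is the average of $[\alpha,\alpha';\beta,\beta']$ over independent $\alpha'\sim\bar\xi$ and $\beta'\sim\bar\zeta$. □

*Merging local models.* A *splitting* of a path writes it as a concatenation $\gamma_1\cdots\gamma_K$ of non-empty subpaths. The empty path has $K=0$. A vertex set $A$ is *down-closed* if $u\le v\in A$ implies $u\in A$.

**LEMMA 4.5.** *Let $G$ have width at most $W$, and let $A$ be non-empty and down-closed. Let $h$ be a real function on non-empty subpaths, and let $D,\sigma,\tau\ge0$ and $T>0$. Suppose that for each maximal vertex $z$ of $A$ there are weights $w^z$ and constants $c_{z,v}$, for $v\le z$, such that every splitting of every $s$–$v$ path $x$ satisfies*
$$\Big|\sum_{j=1}^Kh(\gamma_j)-w^z\cdot x-c_{z,v}\Big|\le D+\sigma K+\tau|x|.\tag{3}$$
*Then there are weights $w$ on the edges inside $A$ with the following property. Every path $x$ from $s$ inside $A$ has a random splitting such that, with $\Lambda=D+T\ln W+\tau|x|$,*
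$$\mathbb EK\le1+\frac\Lambda T,\qquad\Big|\mathbb E\sum_{j=1}^Kh(\gamma_j)-w\cdot x\Big|\le\Lambda+2\sigma\,\mathbb EK .$$

PROOF. We first bound the error of each expert $z$ by the increments of a function of the vertex. Fix $z$, and put $g(\gamma)=h(\gamma)-w^z\cdot\gamma$. For $v\le z$, let
$$U(v)=\max\sum_j\big(g(\gamma_j)-\sigma-\tau|\gamma_j|\big),\qquad U'(v)=\min\sum_j\big(g(\gamma_j)+\sigma+\tau|\gamma_j|\big),$$
where both extrema range over all splittings of all $s$–$v$ paths. Put $m=(U+U')/2$ and $r=(U-U')/2$. Then $r(s)=0$, and $r\le D$ by (3). Appending a piece $\gamma$ from $u$ to $v$ to the two extremal splittings at $u$ gives
$$|g(\gamma)-m(v)+m(u)|\le r(v)-r(u)+\sigma+\tau|\gamma|.\tag{4}$$

Let $p^z(v)$ be the maximum of $r(u)-\tau|\gamma|$ over all $u\le v$ and all $u$–$v$ paths $\gamma$, including the empty path. Then $p^z(s)=0$ and $p^z\le D$. The right side of (4) is non-negative, so $r\le p^z\le r+\sigma$. For an edge $e=(u,v)$ with $v\le z$, define
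$$\lambda^z(e)=p^z(v)-p^z(u)+\tau,\qquad\tilde w^z(e)=w^z(e)+m(v)-m(u).$$
The definition of $p^z$ gives $\lambda^z(e)\ge0$, and (4) gives
$$|h(\gamma)-\tilde w^z\cdot\gamma|\le\lambda^z\cdot\gamma+2\sigma\qquad\text{for every non-empty subpath }\gamma\text{ of }G[s,z].\tag{5}$$

We now combine the experts. The maximal vertices of $A$ are pairwise incomparable, so there are at most $W$ of them. For $v\in A$, let $\pi_v$ be the distribution on maximal vertices $z\ge v$ with $\pi_v(z)\propto\exp(-p^z(v)/T)$. For $e=(u,v)$ inside $A$, set
$$w(e)=\sum_{z\ge v}\pi_v(z)\,\tilde w^z(e).$$

Fix $x=e_1\cdots e_k$ with vertices $v_0=s,\dots,v_k\in A$. Write $\pi_i=\pi_{v_i}$ and
$$Z_i=\sum_{z\ge v_i}\exp\big(-(p^z(v_i)+\tau i)/T\big).$$
The sequence $Z_i$ is non-increasing, with $Z_0\le W$ and $Z_k\ge\exp(-(D+\tau k)/T)$. Hence
$$\sum_{i=1}^k\ln\frac{Z_{i-1}}{Z_i}\le\frac\Lambda T.\tag{6}$$
On the support of $\pi_i$ we have
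$$\pi_i(z)=\pi_{i-1}(z)\,e^{-\lambda^z(e_i)/T}\,Z_{i-1}/Z_i .$$
Take logarithms and average under $\pi_i$. Since relative entropy is non-negative,
$$\mathbb E_{z\sim\pi_i}\lambda^z(e_i)\le T\ln(Z_{i-1}/Z_i).\tag{7}$$
The same identity gives $\pi_{i-1}\ge(Z_i/Z_{i-1})\pi_i$. So the total variation distance between $\pi_{i-1}$ and $\pi_i$ is at most $1-Z_i/Z_{i-1}\le\ln(Z_{i-1}/Z_i)$.

Draw $z_1,\dots,z_k$ with $z_i\sim\pi_i$, coupling consecutive draws optimally. Split $x$ into the maximal runs on which $z_i$ is constant. By (6), $\mathbb EK\le1+\Lambda/T$. Each run lies in $G[s,z]$ for its expert $z$, so (5) applies to it. Sum (5) over the runs and take expectations. Since $\mathbb E\sum_i\tilde w^{z_i}(e_i)=w\cdot x$, inequalities (6) and (7) give the second claim. □

*The recursion.* We prove a stronger statement that allows a small error per edge. Fix $W$.

**DEFINITION 4.6.** *A pair $(C,R)$ with $C\ge0$ and $R\ge1$ is admissible if the following holds. For every flow graph of width at most $W$, every $\delta>0$, and every $f$ with $\Delta(f)\le\delta$, there are $c$ and $w$ such that*
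$$|f(x)-c-w\cdot x|\le\delta\,\big(C+|x|/R\big)\qquad\text{for all }s\text{–}t\text{ paths }x .$$

Lemma 4.1 says that $(0,1)$ is admissible.

We shall use *shortcuts*. A shortcut is a new edge from $u$ to $v$ that stands for a fixed non-empty $u$–$v$ path. A timing function extends to the enlarged graph by expanding the shortcuts. Expansion is linear on edge vectors, so it maps quadruples to quadruples. Adding shortcuts therefore increases neither the defect nor the width.

**LEMMA 4.7.** *If $(C,R)$ and $(C',R')$ are admissible and $0<\varepsilon\le1/3$, then so is*
$$\Big((1+\varepsilon)C+4C'+15+\frac{8\ln W}{\varepsilon R'},\ \ \frac{3R}2\Big).$$

PROOF. Let $\Delta(f)\le\delta$, and fix the functions of Lemma 4.4 at every vertex. Let $A$ be the set of vertices that can reach some $v$ with $\Delta(f_v^-)\le\delta/2$, and let $B$ be its complement. The set $A$ is down-closed and contains $s$. Each maximal $z\in A$ has $\Delta(f_z^-)\le\delta/2$. By Lemma 4.4, each $z\in B$ has $\Delta(f_z^+)\le\delta/2$.

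If $t\in A$, then up to an additive constant $f$ is within $\delta$ of $f_t^-$. Applying $(C,R)$ to $f_t^-$ gives error at most $\delta(1+C/2+|x|/(2R))$, which suffices. So assume $t\in B$, and put
$$\eta=C'\delta,\qquad\sigma=\delta/R',\qquad\tau=\delta/(2R).$$

Add a shortcut for every subpath of $G$ with at least two edges, and apply $(C',R')$, absorbing the constant into the weights. The resulting weights form a function $h$ on the non-empty subpaths of $G$. Every splitting of every $s$–$t$ path $x$ satisfies
$$\Big|f(x)-\sum_{j=1}^Kh(\gamma_j)\Big|\le\eta+\sigma K.\tag{8}$$

Next we verify (3). Let $z$ be maximal in $A$. For each $v\le z$, fix a $v$–$z$ path $S_v$, and add it to $G[s,z]$ as a shortcut if it is non-empty. Apply $(C,R)$ to $f_z^-$ on this graph, with defect bound $\delta/2$. We obtain weights $w^z$ and constants $c'_{z,v}$ such that every $s$–$v$ path $x$ of $G$ satisfies
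$$|f_z^-(xS_v)-w^z\cdot x-c'_{z,v}|\le C\delta/2+\tau(|x|+1).$$

Fix a $z$–$t$ path $Q_z$. By Lemma 4.4, $f(xS_vQ_z)$ is within $\delta$ of $f_z^-(xS_v)+f_z^+(Q_z)$. Given a splitting of $x$, apply (8) to $xS_vQ_z$ with $S_vQ_z$ as one additional piece. Since $\sigma,\tau\le\delta$, these three estimates give (3) with
$$c_{z,v}=c'_{z,v}+f_z^+(Q_z)-h(S_vQ_z),\qquad D=C\delta/2+\eta+3\delta .$$

Apply Lemma 4.5 with $T=3\sigma/\varepsilon$ to define $w$ inside $A$. The same argument in the reversed graph, using $f_z^+$ for the minimal vertices $z$ of $B$, defines $w$ inside $B$. On each edge $e$ from $A$ to $B$, put $w(e)=h(e)$.

Every $s$–$t$ path has the form $x=x^-e\,x^+$, with $x^-$ inside $A$ and $x^+$ inside $B$. Split $x^-$ and $x^+$ at random as in Lemma 4.5, with parameters $K^\pm$ and $\Lambda^\pm$, and keep $e$ as one piece. Averaging (8) gives
$$\begin{aligned}|f(x)-w\cdot x|&\le\eta+\sigma+3\sigma\,\mathbb E(K^-+K^+)+\Lambda^-+\Lambda^+\\&\le\eta+7\sigma+(1+\varepsilon)(\Lambda^-+\Lambda^+).\end{aligned}$$
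Moreover,
$$\Lambda^-+\Lambda^+\le C\delta+2\eta+6\delta+\frac{6\sigma\ln W}\varepsilon+\tau|x| .$$
Using $1+\varepsilon\le4/3$ on every term except $C\delta$, we conclude that
$$|f(x)-w\cdot x|\le\delta\Big((1+\varepsilon)C+4C'+15+\frac{8\ln W}{\varepsilon R'}+\frac{2|x|}{3R}\Big).\qquad\square$$

**THEOREM 4.8.** *Let $G$ have width $W$ and depth $L\ge1$. Put $J=\max\{3,\lceil\log_{3/2}L\rceil\}$ and $J'=\max\{3,\lceil\log_{3/2}J\rceil\}$. Every timing function on $G$ satisfies*
$$\mu(f)\le300\,(1+\ln W)\,J\,(J')^2\,\Delta(f).$$

PROOF. Fix an admissible pair $(C',R')$ and an integer $j\ge3$. Starting from $(0,1)$, apply Lemma 4.7 a total of $j$ times with $\varepsilon=1/j$. Since $(1+1/j)^j\le3$, the pair
$$\Big(3j\Big(4C'+15+\frac{8j\ln W}{R'}\Big),\ (3/2)^j\Big)\tag{9}$$
is admissible.

First take $(C',R')=(0,1)$ and $j=J'$. This shows that $\big(24(1+\ln W)(J')^2,\ J\big)$ is admissible.

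Now use that pair as $(C',R')$ in (9), with $j=J$. The first coordinate is at most $294(1+\ln W)J(J')^2$, and the second is at least $L$. The term $|x|/R$ is then at most $1$. Letting $\delta$ decrease to $\Delta(f)$ finishes the proof. □

### 4.4 Consequences

By Helly's theorem, all paths can be fitted to within $\epsilon$ if every $b+1$ of them can. At a polylogarithmic loss, $b+1$ can be replaced by four.

**COROLLARY 4.9.** *Let $G$ have $b\ge4$ basis paths. Suppose that for every four paths, some weight vector predicts those four to within $\epsilon$. Then one weight vector predicts all paths to within $O(\log^2b\,(\log\log b)^2)\,\epsilon$.*

PROOF. The hypothesis gives $\Delta(f)\le4\epsilon$. Suppress each vertex that has one incoming and one outgoing edge. This changes none of $b$, $\Delta$ and $\mu$. Every inner vertex now has degree at least three, so $2|E|\ge3(|V|-2)+2$, and hence $|V|\le2b$. Apply Theorem 4.8 with $W,L\le2b$. □

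The theorem also has a consequence outside timing analysis. The Kalton–Roberts theorem concerns the subsets of a set, that is, the chains of a total order. We can now treat any partial order.

**COROLLARY 4.10.** *Let $F$ be a real function on the chains of a poset with $n\ge4$ elements. Suppose that $|F(S\cup S')-F(S)-F(S')|\le1$ whenever $S,S'$ are disjoint and their union is a chain. Then there are numbers $a_v$ such that every chain $S$ satisfies*
$$\Big|F(S)-\sum_{v\in S}a_v\Big|=O\big(\log^2n\,(\log\log n)^2\big).$$

PROOF. For each element $v$, join new vertices $v^-$ and $v^+$ by two parallel edges, *take* and *skip*. Add edges $s\to v^-$ and $v^+\to t$, and an edge $u^+\to v^-$ whenever $u<v$. Let $f(x)$ be the value of $F$ on the elements that $x$ takes.

The chains of a quadruple satisfy $1_{S_1}+1_{S_2}=1_{S_3}+1_{S_4}$. They can therefore be written as $X\sqcup Y$, $X'\sqcup Y'$, $X\sqcup Y'$ and $X'\sqcup Y$, with $X=S_1\cap S_3$. Thus $\Delta(f)\le4$.

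Take $w$ from Theorem 4.8, and set $a_v=w(\text{take }v)-w(\text{skip }v)$. Compare a path that takes exactly $S$ with the same path skipping every element. The error on $S$ is at most $2\mu(f)+|F(\emptyset)|\le2\mu(f)+1$. □

## 5. LOWER BOUNDS

Both examples use one observation. If two distributions on paths have the same mean edge vector, then their mean times differ by at most $2\mu(f)$.

### 5.1 Dependence on Width

**THEOREM 5.1.** *For every $k\ge2$ there are a flow graph with $W=2^k$ and $L=k+2$, and a timing function of memory $1$, such that $\Delta(f)\le4$ and $\mu(f)\ge k-1$.*

PROOF. Take the butterfly graph with layers $0,\dots,k$, each a copy of $\{\pm1\}^k$. Join a string in layer $i-1$ to a string in layer $i$ if they agree outside position $i$. Join $s$ to all of layer $0$, and all of layer $k$ to $t$. The vertices are covered by $2^k$ paths, so the width is $2^k$.

A path is determined by its first string $a$ and its last string $c$. Its vertex in layer $i$ is $(c_1,\dots,c_i,a_{i+1},\dots,a_k)$. Define
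$$f(a,c)=\sum_{i=1}^{k-1}a_ic_{i+1}.$$
The edge into layer $i$ is specified by $(c_1,\dots,c_i,a_i,\dots,a_k)$, so $f$ has memory $1$.

Choose $a$ and $c_1$ uniformly and independently. Then put either $c_{i+1}=a_i$ for all $i<k$, or $c_{i+1}=-a_i$ for all $i<k$. In both cases the edge used at each step is uniform. The times are $k-1$ and $-(k-1)$, so $\mu(f)\ge k-1$.

By comparing first and last edges, a quadruple with distinct sides has the form $(a,c),(a',c'),(a,c'),(a',c)$, up to the order of the last two paths, with $a\ne a'$ and $c\ne c'$. The third path starts along the first, ends along the second, and uses only their edges. So the first two paths meet in some layer $j$. Thus $a_i=a_i'$ for $i>j$, and $c_i=c_i'$ for $i\le j$. The discrepancy is $\sum_i(a_i-a_i')(c_{i+1}-c_{i+1}')$, in which only the term $i=j$ can be non-zero. Hence $\Delta(f)\le4$. □

Theorem 4.3 therefore has the optimal order for fixed $q$. The example also shows that no bound in terms of depth alone improves on the order $L$.

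### 5.2 Dependence on Depth

**THEOREM 5.2.** *For every $k\ge2$ there are a flow graph with $W=1$, $L=k$ and $b\le k^2$, and a timing function such that $\Delta(f)\le2$ and $\mu(f)\ge\frac12\log k$.*

PROOF. Take $k$ consecutive bundles of $k$ parallel edges, so that paths are strings in $\{1,\dots,k\}^k$. Let $f(x)=H(x)$ be the entropy, in bits, of the empirical distribution of the symbols of $x$.

The $k$ constant strings have the same mean edge vector as the $k$ cyclic shifts of $(1,\dots,k)$. Their times are $0$ and $\log k$, which gives the bound on $\mu(f)$.

In a quadruple, $x_3$ and $x_4$ arise from $x_1$ and $x_2$ by exchanging the symbols on some set $S$ of positions. With $\theta=|S|/k$, every string satisfies
$$H(x)=\theta H(x_S)+(1-\theta)H(x_{S^c})+I(x).$$
Here $I(x)\in[0,1]$ is the mutual information between the symbol at a uniform position and the event that the position lies in $S$. The first two terms cancel in the discrepancy, which is therefore at most $2$. □

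## 6. CONCLUSIONS

We have shown that the perturbation in the model of Seshia and Rakhlin is determined, up to a polylogarithmic factor, by the worst four-run discrepancy. For fixed memory the optimal factor is $\Theta(\log W)$. For arbitrary timing functions it lies between $\Omega(\log b)$ and $O(\log^2b\,(\log\log b)^2)$. It remains open whether the costs of width and depth multiply or only add.

The result guarantees that a small witness exists, but does not make one easy to find. A single anomalous path can escape any short series of black-box tests. Given a formal timing model, however, the result reduces the existence of accurate weights to one universally quantified inequality over four executions. We have also assumed that every source–sink path has a time. With arbitrary infeasible paths there may be no non-trivial quadruples at all, so an extension would need assumptions on the feasible set.

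## REFERENCES

BLUM, A. AND BURCH, C. 2000. On-line learning and the metrical task system problem. *Machine Learning 39*.

BROOKS, R. 1981. Some remarks on bounded cohomology. In *Riemann Surfaces and Related Topics*. Annals of Mathematics Studies 97.

BUNDALA, D. AND SESHIA, S. A. 2015. On systematic testing for execution-time analysis. arXiv:1506.05893.

ÇELA, E., KLINZ, B., LENDL, S., WOEGINGER, G. J., AND WULF, L. 2023. A linear time algorithm for linearizing quadratic and higher-order shortest path problems. In *IPCO*.

CESA-BIANCHI, N. AND LUGOSI, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

CHIERICHETTI, F., DAS, A., DASGUPTA, A., AND KUMAR, R. 2015. Approximate modularity. In *FOCS*.

DILWORTH, R. P. 1950. A decomposition theorem for partially ordered sets. *Ann. of Math. 51*.

DINUR, I. AND GOLUBEV, K. 2019. Direct sum testing: The general case. In *APPROX/RANDOM*.

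FAKCHAROENPHOL, J., RAO, S., AND TALWAR, K. 2004. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci. 69*.

FEIGE, U., FELDMAN, M., AND TALGAM-COHEN, I. 2017. Approximate modularity revisited. In *STOC*. arXiv:1612.02034.

HO, B. S. AND KANIA, T. 2026. Halving the original Kalton–Roberts upper bound for nearly additive set functions. arXiv:2606.06807.

KALAI, A. AND VEMPALA, S. 2005. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci. 71*.

KALTON, N. J. AND ROBERTS, J. W. 1983. Uniformly exhaustive submeasures and nearly additive set functions. *Trans. Amer. Math. Soc. 278*.

NASH, J. 1951. Non-cooperative games. *Ann. of Math. 54*.

RIBE, M. 1979. Examples for the nonlocally convex three space problem. *Proc. Amer. Math. Soc. 73*.

SESHIA, S. A. AND RAKHLIN, A. 2012. Quantitative analysis of systems using game-theoretic learning. *ACM Trans. Embed. Comput. Syst. 11*, S2.

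WESTOVER, A., YU, E., AND ZHENG, K. 2024. New direct sum tests. arXiv:2409.10464.
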